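\documentclass[journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumitem,cite}
\usepackage[ruled,vlined]{algorithm2e}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\RM}{RM}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\avg}{avg}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
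\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}

\begin{document}
\title{Three Columns Undo the Garbled Hadamard Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regression problem can be hidden from the servers that solve it by rotating the data with a secret orthonormal matrix. A fast choice is the garbled Hadamard transform, which applies random signs, the Walsh--Hadamard transform, and a secret permutation of the $N$ rows. In this work, we ask how many columns of fixed-point data can be encrypted before the ciphertext alone gives the garbling away. We show that this unicity distance is exactly three. For i.i.d.\ integer samples from any distribution of finite variance that spans three dimensions, the ciphertext determines every sample up to its sign and an affine relabelling of the row indices, with high probability. For two columns of uniform data, exponentially many candidates remain. We also recover the permutation, up to the same relabelling, in polynomial time from $\epsilon\log N$ columns for every fixed $\epsilon>0$. As a by-product, almost every triple of Cayley graphs on $\F_2^n$ is determined by its joint spectrum.
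\end{abstract}

% - - - - - - - - - - - - - - -
\section{Introduction}
\label{intro}

Multiplying a linear system by an orthonormal matrix does not change its least squares solution. A secret rotation therefore lets untrusted parties compute on data which they cannot read directly, an idea that has been proposed in genetics \cite{MFPD20} and in coded computing \cite{CMPH22,CMPH23}. A generic rotation is expensive to apply. The randomized Hadamard transform $\Hb\Db$ of \cite{AC06} is fast, but anyone can invert $\Hb$ and read off $\Db\Ab$, the data matrix with the signs of some rows flipped. To repair this, Charalambides, Mahdavifar, Pilanci and Hero \cite{CMPH23} introduced the \textit{garbled Hadamard transform} $\Pb\Hb\Db$, in which $\Pb$ is a secret permutation of the $N$ rows. They showed that it is not perfectly secret, and argued that it is computationally secure because an adversary would have to find $\Pb$.

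We ask Shannon's question \cite{Sha49} about this cipher: \textit{how much ciphertext does it take until only one decryption is left?} All $d$ columns of $\Ab$ are encrypted under one key, so we measure this \textit{unicity distance} in columns. If any real matrix is a possible message, no number of columns is enough, since every ordering of the ciphertext decrypts to something. Data is usually recorded with fixed precision, however, and a wrong ordering need not decrypt to integers. Some ambiguity always remains, because affine maps of the index set $\F_2^{\log_2N}$ only reorder the samples and change their signs. Up to this ambiguity, we prove that:
\begin{enumerate}[label=(\Roman*)]
  \item \textit{three} columns determine $\Db\Ab$, and five determine $\Pb$ (Theorem \ref{thm_three} and Corollary \ref{cor_iid}),
  \item \textit{two} columns do not suffice in general (Theorem \ref{thm_two}),
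  \item $\epsilon\log_2N$ columns give $\Pb$ in \textit{polynomial time}, for each fixed $\epsilon>0$ (Theorem \ref{thm_poly}).
\end{enumerate}
Little randomness is needed for (I) and (III). For instance, it is enough that five columns of an arbitrary integer dataset carry one bit of independent noise per entry.

A count of bits suggests where the threshold lies. The transform lengthens an entry by about $\frac12\log_2N$ bits, while $\Pb$ holds about $\log_2N$ bits per row, so $d=2$ should be critical. Turning this into a proof is the main difficulty. Different keys are far from acting independently, and a union bound over the $N!$ keys fails. Instead, we show that the low-order bits of the ciphertext leave only a short list of keys. We then eliminate the wrong ones by three different arguments, according to their distance from the affine group.

Several lines of work are related to ours. Rotations of data have been attacked with known samples \cite{LGK06}, Hadamard-based ciphers with chosen plaintexts \cite{HWW05} or through circulant structure in the key \cite{KYS16}, and secret shuffles in private inference with chosen queries \cite{KL26} or with nearby inputs \cite{LWY26}. Our adversary has a single ciphertext and nothing else. In unlabeled sensing, real signals are recovered from shuffled measurements by using more measurements than unknowns \cite{UHV18,ZSL22}, whereas our matrix is square. Minder and Shokrollahi \cite{MS07} undo a permutation of a Reed--Muller code by finding its hidden affine flats. Our Algorithm \ref{alg_flats} shares that strategy, but their attack is given a generator matrix of the whole code, and ours only a few vectors. Finally, (I) is a result of the ``determined by its spectrum'' type \cite{vDH03}. The unordered Walsh spectrum is known to determine a Boolean function when it has certain very special forms \cite{XXX21}. We are not aware of an earlier result showing that any bounded number of typical functions is determined by the unordered joint spectrum.

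The rest of the paper has the following structure. Section \ref{sec_cipher} describes the cipher, the data model and the lattice in which ciphertexts lie. Section \ref{sec_bits} determines the distribution of the low-order bits. Section \ref{sec_unicity} establishes the unicity distance, and Section \ref{sec_alg} gives the algorithms. Limitations and open questions are in Section \ref{sec_concl}, and all proofs are in the appendices.

% - - - - - - - - - - - - - - -
\section{The Garbled Hadamard Cipher}
\label{sec_cipher}

\subsection{Encryption and its Symmetries}

Let $V=\F_2^n$ and $N=2^n$. We view a matrix with $N$ rows as a function on $V$, so $\Xb(x)$ is a row, and $\Xb\circ\pi$ is $\Xb$ with its rows reordered by a permutation $\pi$ of $V$. The characters $\chi_x(u)=(-1)^{u\cdot x}$ are the columns of the unnormalized Hadamard matrix $\Hb=\Hb_n$, and $\Hb^{-1}=\Hb/N$. By $\|t\|_\T$ we denote the Euclidean distance from $t$ to the nearest integer point, and by $h_2$ the binary entropy function. Asymptotics are for $n\to\infty$, and `w.h.p.' means with probability $1-o(1)$. Running times count arithmetic operations.

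The data is an $N\times d$ matrix $\Ab$, with the labels included as a column. The key consists of a uniformly random permutation matrix $\Pb$ and a uniformly random diagonal sign matrix $\Db$, independent of each other and of $\Ab$. Dropping the public factor $1/\sqrt N$, we write
\begin{equation}
  \Xb=\Db\Ab,\qquad \Yb=\Hb\Xb,\qquad \Cb=\Pb\Yb .
\end{equation}
As in the security analysis of \cite{CMPH23}, the adversary observes all of $\Cb$. This amounts to knowing the multiset of rows of $\Yb$.

\begin{Def}
A matrix $\Xb'$ is \textbf{equivalent} to $\Xb$ if $\Hb\Xb'=(\Hb\Xb)\circ\alpha$ for an affine bijection $\alpha(u)=Lu+v$ of $V$. Explicitly, this means that $\Xb'(L^Tx)=(-1)^{v\cdot x}\Xb(x)$ for all $x$.
\end{Def}

An equivalence class has at most $2^{n^2+n}$ members, and each of them lists all the samples up to sign. If one column of $\Ab$ is known to be positive, \textit{e.g.} an intercept, the signs can be corrected, and the dataset is exposed up to the order of its samples.

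\subsection{The Data Model}

After a change of units, fixed-point data is integral. To include $\pm1$ data, which we halve, we allow the \textit{alphabet} $\Acal=\gamma+\Z^d$ for any $\gamma\in\{0,\frac12\}^d$. Note that $\Acal=-\Acal$.

\begin{Def}
A random matrix $\Xb$ with independent rows in $\Acal$ is $\kappa$-\textbf{spread} if
$$ \big|\E\, e^{2\pi i\langle t,\Xb(x)\rangle}\big|\leqslant \exp\big(-\kappa\|t\|_\T^2\big)\qquad\text{for all } t\in\R^d \text{ and } x\in V. $$
A \textbf{decryption} of $\Cb$ is a matrix $\Xb'$ with rows in $\Acal$, such that $\Hb\Xb'$ is a row permutation of $\Cb$.
\end{Def}

Throughout, $\kappa>0$ is a constant. The rows need not be identically distributed. If $\Ab$ is $\kappa$-spread, then so are $\Db\Ab$ and any subset of its columns. An arbitrary integer matrix plus independent Bernoulli($p$) entries is spread with $\kappa=8p(1-p)$, because $|1-p+pe^{2\pi it}|^2=1-4p(1-p)\sin^2\pi t$.

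\subsection{The Hadamard Lattice}

Let $\Lambda=\Lambda_n=\Hb\Z^V$ be the lattice generated by the characters, and let $G_j=G_j(n)$ be its image modulo $2^j$. The Reed--Muller code $\RM(j,n)$ consists of the functions $V\to\F_2$ of degree at most $j$. Its nonzero words have weight at least $2^{n-j}$, and it is self-orthogonal if $2j<n$ \cite{MS77}. The link between such lattices and Reed--Muller codes is classical \cite{For88}, and we use it in the following form.

\begin{Lemma}
\label{lem_lattice}
The lattice $\Lambda$ has these properties.
\begin{enumerate}[label=(\alph*)]
  \item An element of $G_j$ is determined by its values on any Hamming ball of radius $j-1$. Hence $\log_2|G_j|\leqslant j\binom{n}{\leqslant j-1}$.
  \item $\{2^{-j}z \bmod 2: z\in\Lambda\cap2^j\Z^V\}=\RM(j,n)$.
  \item If $2^i$ is the largest power of two dividing a nonzero $z\in\Lambda$, then at least $2^{n-i}$ entries of $z$ are odd multiples of $2^i$. In particular, $|\supp z|<2^{n-j+1}$ implies that $2^j$ divides $z$.
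  \item The restriction of $\Lambda$ to $U\subseteq V$ contains $2^k\Z^U$ if $|U|\leqslant2^k$, and contains $2\Z^U$ if $U$ is affinely independent.
\end{enumerate}
\end{Lemma}

% - - - - - - - - - - - - - - -
\section{The Low-Order Bits of the Ciphertext}
\label{sec_bits}

For bounded data, a typical entry of $\Yb$ has about $n/2$ bits. We show that nearly all of these bits, over all $N$ rows jointly, are as random as membership in $\Lambda$ allows. This follows from a count of short vectors, as in the smoothing of lattices and codes \cite{MR07,PB23}. Define the \textit{energy} of $\theta\in G_j$ as $\En(\theta)=\sum_x\|\theta(x)/2^j\|_\T^2$.

\begin{Lemma}
\label{lem_count}
Fix $\epsilon>0$ and let $1\leqslant j\leqslant(\frac12-\epsilon)n$. Every nonzero $\theta\in G_j$ has $\En(\theta)\geqslant N^{2\epsilon}$. Uniformly in $j$ and in $E\geqslant N^{2\epsilon}$, at most $e^{o(E)}$ elements of $G_j$ have energy at most $E$.
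\end{Lemma}

The proof applies the reverse Minkowski theorem \cite{RS24}, which by itself would give the bound $e^{O(n^2E)}$. We remove the loss by applying it only on a sparse family of subcubes that already determines $\theta$.

\begin{Prop}
\label{prop_unif}
Fix $\epsilon>0$, let $1\leqslant j\leqslant(\frac12-\epsilon)n$, and let $\Xb$ be $\kappa$-spread with $d\leqslant N$ columns. Then $\Yb\bmod2^j$ lies in $G_j^d$, and takes each value with probability $(1+o(1))|G_j|^{-d}$, uniformly over the values.
\end{Prop}

For a matrix $\Wb$ defined modulo $2^j$, let $\Col_j(\Wb)$ be the set of \textit{collisions}, \textit{i.e.} the points $u$ for which $\Wb(u)\equiv\Wb(v)\pmod{2^j}$ for some $v\neq u$. Two permutations that reorder $\Wb$ in the same way differ by a permutation of this set. Hence, for any $\Wb'$,
\begin{equation}
\label{eq_match}
  \#\big\{\pi:\Wb\circ\pi\equiv\Wb' \ (\mathrm{mod}\ 2^j)\big\}\leqslant|\Col_j(\Wb)|!\,.
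\end{equation}

\begin{Lemma}
\label{lem_col}
Fix $d\geqslant3$, and let $\Xb$ be $\kappa$-spread.
\begin{enumerate}[label=(\alph*)]
  \item For $3\leqslant j\leqslant0.499n$, any given point lies in $\Col_j(\Yb)$ with probability $O(N2^{-dj})$.
  \item For $j=\lceil0.49n\rceil$, any four given distinct points all lie in $\Col_j(\Yb)$ with probability $O(N^{-1.88})$.
\end{enumerate}
\end{Lemma}

% - - - - - - - - - - - - - - -
\section{The Unicity Distance}
\label{sec_unicity}

\subsection{Three Columns Suffice}

We need two bounds on the chance that a fixed wrong key produces a decryption. The first is for permutations that move few points.

\begin{Lemma}
\label{lem_RM}
Let $j=\lfloor0.499n\rfloor$, and let the permutation $\pi$ move $m\leqslant N^{0.99}$ points. The words $f\in\RM(j,n)$ with $f\circ\pi\in\RM(j,n)$ form a subspace of codimension at least $(\frac12-o(1))m$ in $\RM(j,n)$, uniformly in $\pi$.
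\end{Lemma}

The second is for maps that are far from affine. For an injection $\phi:\F_2^k\to V$, let $\delta(\phi)$ be the probability that $\phi(w_1)+\dots+\phi(w_4)\neq0$, for a uniformly random solution of $w_1+\dots+w_4=0$. With $M=2^k$, put
\begin{equation}
\label{eq_K}
  q_x=\Hb_k^{-1}(\chi_x\circ\phi)\in\R^M,\qquad K_\phi=\big\{a\in\Z^M:\langle a,q_x\rangle\in\Z\text{ for all }x\in V\big\}.
\end{equation}

\begin{Lemma}
\label{lem_far}
If $\xi\in\Z^M$ is a $\kappa$-spread column, then $\xi$ lies in any given coset of $K_\phi$ with probability at most $C_0\exp(-c_0\delta(\phi)^2M)$, where $C_0,c_0>0$ depend only on $\kappa$.
\end{Lemma}

For $k=n$, this says that an orthonormal matrix far from a signed permutation rarely maps a random integer vector to an integer vector. Aaronson and Nguyen \cite{AN14} proved a statement of this kind for the hypercube, at inverse polynomial probabilities. We need the exponentially small range.

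\begin{Thm}
\label{thm_three}
Fix $d\geqslant3$, and let $\Xb$ be $\kappa$-spread with $d$ columns. If $d\in\{3,4\}$, assume also that w.h.p.
\begin{equation}
\label{eq_bounded}
  \|\Yb(u)\|_\infty\leqslant n\sqrt N\quad\text{ for all } u\neq0 .
\end{equation}
Then w.h.p.\ every decryption of $\Cb$ is equivalent to $\Xb$. If $d\geqslant5$, then w.h.p.\ the rows of $\Yb$ are also distinct, so $\Cb$ determines $\Pb$ up to an affine bijection.
\end{Thm}

Condition \eqref{eq_bounded} holds for $\Xb=\Db\Ab$ whenever $\E\|\Ab\|_F^2=O(N)$. Indeed, $\|\Ab\|_F^2\leqslant N\sqrt n$ w.h.p., and then Hoeffding's inequality over $\Db$ bounds the failure probability by $2dNe^{-n^{3/2}/2}$.

For i.i.d.\ samples, the spread condition holds automatically in suitable coordinates. The features may be correlated, and an intercept counts towards the dimension.

\begin{Cor}
\label{cor_iid}
Let the rows of $\Ab$ be i.i.d.\ from a fixed distribution $\mu$ on $\Z^d$ with finite variance, whose support spans a linear space of dimension at least three. Then w.h.p.\ every decryption of $\Cb$ with rows in $\pm\supp\mu$ is equivalent to $\Db\Ab$.
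\end{Cor}

Theorem \ref{thm_three} also has a combinatorial reading. The Cayley graphs on $V$ with connection sets $S_1,S_2,S_3$ (loops allowed) have the characters as common eigenvectors. Their \textit{joint spectrum} is the resulting multiset of $N$ triples of eigenvalues. The joint Walsh spectrum of three Boolean functions is defined in the same way.

\begin{Cor}
\label{cor_graphs}
For all but a $o(1)$ fraction of the triples $S_1,S_2,S_3\subseteq V$, every triple with the same joint spectrum has the form $LS_1,LS_2,LS_3$ with $L\in\mathrm{GL}_n(\F_2)$. Likewise, almost every triple of Boolean functions is determined by its joint Walsh spectrum, up to a common linear change of variables and the addition of a common linear function.
\end{Cor}

\subsection{Two Columns Do Not}

For $d=2$ the leading terms in the count of bits cancel, and the outcome depends on constants. Let $\Ent$ denote Shannon entropy in nats.

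\begin{Thm}
\label{thm_two}
Let the rows of $\Xb$ be i.i.d.\ from a fixed distribution $\nu$ on $\Z^2$, with a finite nonsingular second moment matrix $\Sigma$. Suppose that
\begin{equation}
\label{eq_two}
  e^{\Ent(\nu)}>e^2\Big(1+\frac\pi2\sqrt{\det\Sigma}\Big).
\end{equation}
Then there is a $c>0$ such that any list of $e^{cN}$ matrices computed from $\Cb$, with unlimited resources, contains $\Xb$ with probability $o(1)$. In particular, neither $\Xb$ nor $\Pb$ can be recovered up to an affine bijection.
\end{Thm}

If the entries of $\Ab$ are i.i.d.\ uniform on $\{-B,\dots,B\}$, then so are those of $\Xb$. With $q=2B+1$, condition \eqref{eq_two} reads $q^2>e^2+\frac{\pi e^2}{24}(q^2-1)$. Since $\pi e^2/24=0.9672\ldots$, it holds for every $B\geqslant7$. Thus `three' cannot be replaced by `two' in Theorem \ref{thm_three} or Corollary \ref{cor_iid}. It is in this sense that the unicity distance is exactly three.

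% - - - - - - - - - - - - - - -
\section{Recovering the Permutation}
\label{sec_alg}

The short list of keys in the proof of Theorem \ref{thm_three} can be enumerated. This gives a subexponential attack already at the unicity distance.

\begin{Prop}
\label{prop_subexp}
In the setting of Theorem \ref{thm_three}, a matrix equivalent to $\Xb$ can be computed from $\Cb$ w.h.p.\ in time $\exp(O(N^{0.97}))$. For $d\geqslant5$, it can also be computed in time $\exp\big(N^{h_2(2/d)+o(1)}\big)$.
\end{Prop}

\begin{Rmk}
With many columns the problem is easy. By Lemma \ref{lem_lattice}(b), $(\Yb(u)-\Yb(u_0))/2\bmod2$ is an affine function of $u$. If $d-n\to\infty$, it is injective w.h.p.\ by Proposition \ref{prop_unif}, and Gaussian elimination labels the rows. This cannot work for $d<n$, since each column supplies only one bit of the label.
\end{Rmk}

To go below $n$ columns, we search for affine flats of constant dimension. We call an injection $\phi:\F_2^k\to V$ \textit{consistent} if all columns of $\Yb\circ\phi$ lie in $\Lambda_k$. This can be tested on any $2^k$ ciphertext rows, without knowing their labels.

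\begin{algorithm}[h]
\caption{Ungarbling through Consistent Flats}
\label{alg_flats}
\KwIn{ciphertext $\Cb$, a set of $\lceil\epsilon n\rceil$ spread columns, a constant $k\geqslant2$}
\KwOut{a matrix equivalent to $\Xb$}
\textbf{List} all injections from $\F_2^k$ to the rows of $\Cb$ that are consistent on the given columns\\
\textbf{Fix} a row $o$, which serves as the zero element\\
\For{all distinct rows $u,v$ other than $o$}{
  find a listed $\phi$ with $(\phi(0),\phi(e_1),\phi(e_2))=(o,u,v)$, and set $u\oplus v\gets\phi(e_1+e_2)$
}
\textbf{Label} the rows by their coordinates in a basis of the $\F_2$-vector space defined by $\oplus$\\
\textbf{Return} $\Hb^{-1}$ applied to the rows of $\Cb$ in this order
\end{algorithm}

\begin{Thm}
\label{thm_poly}
For every $\epsilon\in(0,1]$ there is a constant $k$ with the following property. If $\lceil\epsilon n\rceil$ columns of $\Xb$ form a $\kappa$-spread matrix, then w.h.p.\ the injections consistent on these columns are exactly the affine ones. In that case, Algorithm \ref{alg_flats} recovers $\Pb$ up to an affine bijection in time $N^{2^k+O(1)}$. The remaining columns may be arbitrary real vectors, and are decrypted as well.
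\end{Thm}

We compare this with \cite[Theorem 5]{CMPH23}, which asserts computational security when $\Pb$ is pseudorandom. The definition used there asks that the exact matrix $\Ab$ be hard to output. We do not contradict its letter, since we leave the affine relabelling undetermined. Its intended conclusion does fail for fixed-point data. Even with a truly random $\Pb$, an efficient adversary obtains every sample up to sign, which is the exposure that garbling was meant to prevent.

% - - - - - - - - - - - - - - -
\section{Concluding Remarks and Future Work}
\label{sec_concl}

We showed that the permutation in the garbled Hadamard transform can hide two columns of integer data, but not three, and that a small multiple of $\log N$ columns removes it in polynomial time. The results are asymptotic. We did not optimize the exponents, and the degree of the polynomial in Theorem \ref{thm_poly} grows quickly with $1/\epsilon$. We also assume that the ciphertext is transmitted accurately enough to be rounded to its exact value. Our attacks do not cover added noise or coarse rounding, and it would be useful to know whether either restores security.

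Two further questions remain. The first is whether a constant number of columns can be attacked in polynomial time. The second is to classify the two-column distributions that violate \eqref{eq_two}. Uniform bits are among them, so we do not know whether Corollary \ref{cor_graphs} holds for pairs of graphs.

% - - - - - - - - - - - - - - -
\appendices

\section{Proofs of Section \ref{sec_cipher}}

\begin{proof}{[Lemma \ref{lem_lattice}]}
Write $u^S=\prod_{i\in S}u_i\in\{0,1\}$. Every $z\in\Z^V$ is uniquely of the form $\sum_Sc_Su^S$ with integer coefficients, where $c_S$ is an alternating sum of the values of $z$ at the points supported in $S$. We have $\chi_x=\prod_{i:x_i=1}(1-2u_i)$ and $2^{|S|}u^S=\prod_{i\in S}(1-\chi_{e_i})$. Hence $z\in\Lambda$ if and only if $2^{|S|}$ divides $c_S$ for all $S$.

Modulo $2^j$, only the coefficients with $|S|<j$ survive, and these are determined by the ball of radius $j-1$ about $0$. As $\Lambda$ is invariant under translations, (a) follows. A vector lies in $\Lambda\cap2^j\Z^V$ if and only if $2^{\max(j,|S|)}$ divides each $c_S$, which gives (b). Part (c) follows from (b) and the minimum weight of $\RM(i,n)$.

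For (d), fix $u_0\in U$ and $x_1,\dots,x_k\in V$. The vector $\prod_{l}(1+\chi_{x_l}(u_0)\chi_{x_l})$ lies in $\Lambda$. It equals $2^k$ on the flat $\{u:x_l\cdot u=x_l\cdot u_0\text{ for all } l\}$, and $0$ elsewhere. For random $x_l$, this flat contains on average $(|U|-1)/2^k<1$ other points of $U$, so some choice isolates $u_0$. If $U$ is affinely independent, one affine equation isolates $u_0$.
\end{proof}

\section{Proofs of Section \ref{sec_bits}}

We use two results on lattices. Sublattices may have any positive rank, and their determinants are taken within their spans.

\begin{Thm}[Reverse Minkowski theorem, \cite{RS24}]
\label{thm_RS}
If every sublattice of a lattice $L\subset\R^M$ has determinant at least $1$, then $\sum_{v\in L}e^{-\pi t^2\|v\|_2^2}\leqslant3/2$ for $t=10(\log_2M+2)$.
\end{Thm}

\begin{Thm}[Canonical filtration, \cite{Gra84}]
\label{thm_HN}
Over the sublattices $L'$ of a lattice, the quantity $(\det L')^{1/\mathrm{rank}\,L'}$ attains its minimum, and one minimizer contains all the others.
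\end{Thm}

\begin{proof}{[Lemma \ref{lem_count}]}
Lift a nonzero $\theta$ to $z\in\Lambda$, and let $i<j$ be as in Lemma \ref{lem_lattice}(c). Then $\En(\theta)\geqslant2^{n-i}4^{i-j}\geqslant2^{n-2j}\geqslant N^{2\epsilon}$.

\textit{Counting on one subcube.} Put $s=\lceil\sqrt n\rceil$, $n'=n-s$ and $N'=2^{n'}$. For large $n$ we have $j\leqslant(\frac12-\frac\epsilon2)n'$. Consider the lattice $L=\Z^{N'}+2^{-j}\Lambda_{n'}$. By Lemma \ref{lem_lattice}(a) and Hoeffding's inequality, $\log_2|G_j(n')|\leqslant nN'e^{-\epsilon^2n'/2}\leqslant N'$. Thus $\det L=1/|G_j(n')|\geqslant2^{-N'}$.

Translations of $\F_2^{n'}$ and multiplications by characters are isometries of $L$, so they preserve the span of the largest minimizer in Theorem \ref{thm_HN}. A subspace preserved by multiplication by all characters is preserved by multiplication by all functions, and is therefore a coordinate subspace. Being also nonzero and translation invariant, this span is the whole space. Hence every sublattice satisfies $(\det L')^{1/\mathrm{rank}\,L'}\geqslant(\det L)^{1/N'}\geqslant\frac12$. Applying Theorem \ref{thm_RS} to $2L$, we get
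\begin{equation}
\label{eq_theta}
  \sum_{v\in L}e^{-\lambda\|v\|_2^2}\leqslant\frac32\qquad\text{for some }\lambda=O(n^2).
\end{equation}

\textit{Covering a ball by subcubes.} Choose $\lfloor n/s\rfloor$ disjoint blocks of $s$ coordinates. They cover at least $n'$ coordinates, so a point of weight less than $j$ has weight at most $(\frac12-\frac\epsilon2)s$ in some block. Let $F_1,\dots,F_J$ be the subcubes obtained by fixing one block to a pattern of at most this weight. They have dimension $n'$ and cover the ball of radius $j-1$ about $0$. By Hoeffding's inequality, $J\leqslant\rho2^s$ for $\rho=ne^{-\epsilon^2s/2}$.

Now let $\En(\theta)\leqslant E$, and let $t\in(-\frac12,\frac12]^V$ represent $2^{-j}\theta$ modulo $1$, so that $\|t\|_2^2\leqslant E$. By averaging over $v\in V$, some translate satisfies
$$ \sum_{l=1}^J\big\|t|_{v+F_l}\big\|_2^2\leqslant J2^{-s}E\leqslant\rho E . $$
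Characters restrict to signed characters on subcubes, so each $t|_{v+F_l}$ lies in a copy of $L$. By \eqref{eq_theta}, there are at most $(3/2)^Je^{\lambda\rho E}$ such tuples of restrictions. Together with $v$, the tuple determines $\theta$, by Lemma \ref{lem_lattice}(a). The number of $\theta$ is therefore at most $N(3/2)^Je^{\lambda\rho E}$. This is $e^{o(E)}$, since $J=N^{o(1)}$ and $\lambda\rho\to0$.
\end{proof}

\begin{proof}{[Proposition \ref{prop_unif}]}
Write $\Xb=\Xi+\mathbf{1}\gamma$ with $\Xi$ integral. The only nonzero row of $\Hb\mathbf{1}\gamma$ is $N\gamma$, so $\Yb\equiv\Hb\Xi\pmod{2^j}$. Every character of $G_j^d$ has the form $\Wb\mapsto\exp(2\pi i2^{-j}\langle R,\Wb\rangle)$ for an integer matrix $R$, and $\langle R,\Hb\Xi\rangle=\langle\Hb R,\Xi\rangle$. The characters thus correspond bijectively to the tuples $(\theta_1,\dots,\theta_d)=\Hb R\bmod2^j\in G_j^d$. Since $\Xb$ is spread, the expectation of this character at $\Yb$ has modulus at most $\exp(-\kappa\sum_l\En(\theta_l))$. By Lemma \ref{lem_count},
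$$ \beta:=\sum_{\theta\neq0}e^{-\kappa\En(\theta)}\leqslant\sum_{E\in\Z,\ E\geqslant N^{2\epsilon}}e^{o(E)-\kappa(E-1)}=\exp\big(-\Omega(N^{2\epsilon})\big). $$
By Fourier inversion, the relative error in each probability is at most $(1+\beta)^d-1=o(1)$.
\end{proof}

\begin{proof}{[Lemma \ref{lem_col}]}
By Proposition \ref{prop_unif}, we may take $\Yb\bmod2^j$ to be uniform on $G_j^d$. Let $|U|\leqslant8$. By Lemma \ref{lem_lattice}(d), conditionally on their residues modulo $8$, the rows indexed by $U$ are independent and uniform in their residue classes. For a graph on $U$ with $c$ components, the probability that the rows agree along all edges is thus at most $(8/2^j)^{d(|U|-c)}$. A union bound over single edges gives (a).

For (b), join each of the four points to a point with which it collides. The resulting graph has $O(1)$ possible shapes. Put $p=N^{-1.47}\geqslant2^{-dj}$. A component with $a\geqslant1$ of the given points and $w$ further points contributes a factor $O(N^wp^{a+w-1})$ to the union bound. If $w\geqslant1$, this is $O((Np)^a)$. If $w=0$, then $a\geqslant2$ and it is $O(p^{a/2})$. Both are $O(N^{-0.47a})$, and the values of $a$ sum to four.
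\end{proof}

\section{Proofs of Section \ref{sec_unicity}}

\subsection{The Bounds for a Fixed Key}

\begin{proof}{[Lemma \ref{lem_RM}]}
For $T\subseteq\F_2^n$ and $k\geqslant-1$, let $\df_k(T)=|T|-\dim\RM(k,n)|_T$, where $\RM(-1,n)=0$. Sharp bounds on this quantity are known \cite{Wei91}, but the following one is more convenient:
\begin{equation}
\label{eq_def}
  \df_k(T)\leqslant\lambda^{-k-1}|T|^p\qquad\text{for }\lambda\geqslant1\text{ and }p=\log_2(1+\lambda).
\end{equation}
It is clear if $k=-1$ or $n=0$. Otherwise, split $T$ into slices $T_0,T_1$ by the last coordinate, and translate so that $a=|T_0|\geqslant b=|T_1|$. The polynomials $u_ng$ with $\deg g\leqslant k-1$ vanish on $T_0$, so $\df_k(T)\leqslant\df_k(T_0)+\df_{k-1}(T_1)$. By induction on $n$, this is at most $\lambda^{-k-1}(a^p+\lambda b^p)$. As $p\geqslant1$, we have $(a+b)^p-a^p\geqslant(2b)^p-b^p=\lambda b^p$, which proves \eqref{eq_def}.

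Let $T$ be the set of points moved by $\pi$, and take $\lambda=1.01$. Since $1.005^{0.99}<1.01^{0.499}$,
$$ \df_j(T)\leqslant m\cdot1.01^{-0.499n}\cdot1.005^{0.99n}=o(m). $$
The map $\Delta f=f\circ\pi-f$ depends only on $f|_T$, and takes values in $\F_2^T$. On $\F_2^T$ it has rank at least $m/2$, because $\pi$ has at most $m/2$ cycles on $T$. Hence $\dim\Delta(\RM(j,n))\geqslant m/2-\df_j(T)$. The words of $\RM(j,n)$ supported in $T$ are orthogonal to $\RM(j,n)|_T$, so they form a space of dimension at most $\df_j(T)$. The codimension in question is therefore at least $m/2-2\df_j(T)$.
\end{proof}

\begin{Thm}[Talagrand's inequality, \cite{Tal95,Led01}]
\label{thm_Tal}
A convex $\ell$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by at least $t$ with probability at most $Ce^{-ct^2/\ell^2}$, for absolute constants $C,c>0$.
\end{Thm}

\begin{proof}{[Lemma \ref{lem_far}]}
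Write $\delta=\delta(\phi)$ and $K=K_\phi$. We have $q_x(s)=\frac1M\sum_w(-1)^{s\cdot w+x\cdot\phi(w)}$. Orthogonality of characters and injectivity of $\phi$ give
\begin{equation}
\label{eq_frame}
  \|q_x\|_2=1,\qquad \avg_x q_xq_x^T=\mathbf{I}/M,\qquad \avg_x\|q_x\|_4^4=1-\delta .
\end{equation}

We first replace $\xi$ by a sparse vector. Let $\sigma^2=\min\{\kappa/40,1/6\}$, and let $\eta$ have i.i.d.\ entries, equal to $+1$ and $-1$ with probability $\sigma^2/2$ each, and to $0$ otherwise. Their characteristic function is $1-2\sigma^2\sin^2\pi t\geqslant\exp(-\kappa\|t\|_\T^2)$. Averaging over the characters $\psi$ of the finite group $\Z^M/K$, we get for any $a$
$$ \Pr[\xi\in a+K]\leqslant\avg_\psi|\E\psi(\xi)|\leqslant\avg_\psi\E\psi(\eta)=\Pr[\eta\in K]. $$

Define $F(a)=M\avg_x|\langle a,q_x\rangle|$. It is convex, and it is $\sqrt M$-Lipschitz by \eqref{eq_frame}. The same is true of $\|a\|_1$. Integers satisfy $|s|\leqslant s^2$, so $\eta\in K$ implies
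\begin{equation}
\label{eq_onK}
  F(\eta)\leqslant M\avg_x\langle\eta,q_x\rangle^2=\|\eta\|_2^2=\|\eta\|_1 .
\end{equation}
On average the inequality goes the other way. Every real $s$ satisfies $|s|-s^2\geqslant\frac12(s^2-s^4)$, since $|s|(|s|-1)^2(|s|+2)\geqslant0$. For $s=\langle\eta,q_x\rangle$ we have $\E s^2=\sigma^2$ and $\E s^4=3\sigma^4+(\sigma^2-3\sigma^4)\|q_x\|_4^4$. Hence, by \eqref{eq_frame},
$$ \E F(\eta)-\E\|\eta\|_1\geqslant\tfrac12(\sigma^2-3\sigma^4)\delta M\geqslant\tfrac14\sigma^2\delta M . $$
So \eqref{eq_onK} forces $F(\eta)$ or $\|\eta\|_1$ to deviate from its mean by at least $\sigma^2\delta M/8$. Theorem \ref{thm_Tal} completes the proof.
\end{proof}

The parameter $\delta(\phi)$ is related to the distance from affine maps by the linearity test of Blum, Luby and Rubinfeld.

\begin{Thm}[Linearity test, \cite{BLR93}]
\label{thm_BLR}
If $f:\F_2^k\to V$ satisfies $\Pr_{a,b}[f(a)+f(b)\neq f(a+b)]\leqslant\delta<1/6$, then $f$ agrees with a linear map on all but a $2\delta$ fraction of the points.
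\end{Thm}

By averaging, the hypothesis holds with $\delta=\delta(\phi)$ for $f(a)=\phi(w_0+a)+\phi(w_0)$ and some $w_0$. Therefore
\begin{equation}
\label{eq_BLR}
  \delta(\phi)<1/6\quad\implies\quad\phi\text{ differs from some affine map in at most }2\delta(\phi)M\text{ points}.
\end{equation}

\subsection{The Main Theorem and its Corollaries}

\begin{proof}{[Theorem \ref{thm_three}]}
Call a permutation $\pi$ \textit{admissible} if all columns of $\Zb_\pi=\Yb\circ\pi-\Yb$ lie in $\Lambda$. The decryptions are exactly the matrices $\Hb^{-1}(\Yb\circ\pi)$ with $\pi$ admissible. Since $\Acal=-\Acal$, a matrix equivalent to a decryption is again a decryption. So if $\pi$ is admissible, then so is $\pi\circ\alpha$ for every affine bijection $\alpha$. Call $\pi$ \textit{reduced} if no $\pi\circ\alpha$ moves fewer points than $\pi$ does. It suffices to show that w.h.p.\ there is no reduced admissible $\pi$ with $\Zb_\pi\neq0$. Let $T$ be the set of points moved by $\pi$. We treat three ranges of $m=|T|$.

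\medskip
\noindent\textit{Range 1: $m\leqslant N^{0.51}$.} Let $j=\lceil0.49n\rceil$. The columns of $\Zb_\pi$ are supported in $T$, and $m<2^{n-j+1}$, so they are divisible by $2^j$ by Lemma \ref{lem_lattice}(c). Thus $T\subseteq\Col_j(\Yb)$. If $d\geqslant5$, this set is empty w.h.p.\ by Lemma \ref{lem_col}(a). That settles this range, and also shows that the rows of $\Yb$ are distinct.

Let $d\in\{3,4\}$. By Lemma \ref{lem_col} and Markov's inequality, w.h.p.\ $0\notin\Col_j(\Yb)$, and $\Col_j(\Yb)$ contains at most $N^{1.2}$ ordered quadruples of distinct points with sum zero. Suppose that this and \eqref{eq_bounded} hold, and that $z=\Hb b$ is a nonzero column of $\Zb_\pi$. Then $\|z\|_\infty\leqslant2n\sqrt N$, while Lemma \ref{lem_lattice}(c) gives $\|z\|_2^2\geqslant2^{n+j}\geqslant N^{1.49}$. Because $b$ is integral,
$$ \sum_{u_1+u_2+u_3+u_4=0}z(u_1)z(u_2)z(u_3)z(u_4)=N^3\|b\|_4^4\geqslant N^3\|b\|_2^2=N^2\|z\|_2^2\geqslant N^{3.49}. $$
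At most $3m^2$ of the quadruples in $T$ with sum zero have a repeated point. The left side is therefore at most $(N^{1.2}+3N^{1.02})\cdot16n^4N^2$, a contradiction for large $n$.

\medskip
\noindent\textit{Range 2: $N^{0.51}<m\leqslant N^{0.99}$.} Let $j=\lfloor0.499n\rfloor$. We show that w.h.p.\ no $\pi$ in this range satisfies $\Zb_\pi\bmod2^{j+1}\in G_{j+1}^d$. By Proposition \ref{prop_unif}, we may take $\Yb\bmod2^{j+1}$ to be uniform. By Lemma \ref{lem_col}(a), the expected number of collisions modulo $2^j$ is $O(N^{0.503})$. We may therefore condition on a value $\Wb$ of $\Yb\bmod2^j$ with $|\Col_j(\Wb)|\leqslant N^{0.505}$.

Fix $m$, and call $\pi$ a \textit{candidate} if it moves $m$ points and $\Wb\circ\pi-\Wb\in G_j^d$. Each column of this difference has energy at most $m$, so by Lemma \ref{lem_count} the difference takes $e^{o(m)}$ values. By \eqref{eq_match}, each value arises from at most $N^{N^{0.505}}=e^{o(m)}$ permutations. So there are $e^{o(m)}$ candidates, and they are determined by $\Wb$.

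We now reveal the next bit. By Lemma \ref{lem_lattice}(b), the first column of $\Yb\bmod2^{j+1}$ is $y=y_0+2^jf$, where $y_0$ is determined by $\Wb$ and $f$ is uniform on $\RM(j,n)$. Fix a candidate $\pi$. If two values of $f$ both give $y\circ\pi-y\in G_{j+1}$, then their difference $g$ satisfies $g\circ\pi-g\in\RM(j,n)$, again by Lemma \ref{lem_lattice}(b). By Lemma \ref{lem_RM}, the candidate survives with probability at most $2^{-(1/2-o(1))m}$. The sum of these probabilities over all candidates and all $m>N^{0.51}$ is $o(1)$.

\medskip
\noindent\textit{Range 3: $m>N^{0.99}$.} Let $j=\lceil0.35n\rceil$. Let $\mathcal F$ be the set of all $\pi$ such that $\Wb\circ\pi=\Wb'$ for some $\Wb,\Wb'\in G_j^d$ with $|\Col_j(\Wb)|\leqslant N^{0.96}$. This set is not random. By Lemma \ref{lem_lattice}(a), \eqref{eq_match} and $h_2(0.35)<0.94$,
$$ \log_2|\mathcal F|\leqslant2dnN^{0.94}+nN^{0.96}. $$
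By Lemma \ref{lem_col}(a), $\E|\Col_j(\Yb)|=O(N^{0.95})$. So w.h.p.\ every admissible permutation belongs to $\mathcal F$.

Fix a reduced $\pi$ in this range, and put $\phi=\pi^{-1}$. As $\pi$ is reduced, $\phi$ differs from every affine bijection in at least $m$ points. If $\delta(\phi)<1/6$, the affine map in \eqref{eq_BLR} agrees with $\phi$ on more than half of $V$. It is then a bijection, and $m\leqslant2\delta(\phi)N$. In either case, $\delta(\phi)\geqslant N^{-0.01}/6$.

For this $\phi$, the inner product $\langle a,q_x\rangle$ in \eqref{eq_K} is the entry at $x$ of $\Hb^{-1}((\Hb a)\circ\pi)$. So $K_\phi=\{a\in\Z^V:(\Hb a)\circ\pi\in\Lambda\}$, and admissibility confines the first column of $\Xb-\mathbf{1}\gamma$ to a single coset of $K_\phi$. By Lemma \ref{lem_far}, this has probability $\exp(-\Omega(N^{0.98}))$. A union bound over $\mathcal F$ completes the proof.
\end{proof}

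\begin{proof}{[Corollary \ref{cor_iid}]}
The rows of $\Xb=\Db\Ab$ are i.i.d.\ with support $S=\pm\supp\mu$. Let $\Gamma$ be the lattice generated by $S-S$. It contains $2S$, so its rank $r$ is at least three, and $S$ lies in one coset of $\Gamma$ in $\frac12\Gamma$. Express the rows in a basis of $\Gamma$. This injective linear change of columns preserves equivalence, and places $S$ in an alphabet $\gamma+\Z^r$.

Some finitely many $w_1,\dots,w_l\in S-S$ generate $\Z^r$, so $\|t\|_\T^2=O\big(\sum_i\|\langle t,w_i\rangle\|_\T^2\big)$. For independent rows $\xi,\xi'$, it follows that
$$ \big|\E e^{2\pi i\langle t,\xi\rangle}\big|^2=1-2\E\sin^2\pi\langle t,\xi-\xi'\rangle\leqslant1-\Omega\big(\|t\|_\T^2\big). $$
Hence the matrix is spread. Condition \eqref{eq_bounded} follows from the finite variance, and Theorem \ref{thm_three} applies.
\end{proof}

\begin{proof}{[Corollary \ref{cor_graphs}]}
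Let the columns of $\Xb$ be the indicators of three uniformly random sets. This matrix is spread, and the rows of $\Yb$ form the joint spectrum. For $u\neq0$ the row $\Yb(u)$ has mean zero, so \eqref{eq_bounded} holds by Hoeffding's inequality. By Theorem \ref{thm_three}, w.h.p.\ every triple with the same joint spectrum has indicators satisfying $\Xb'(L^Tx)=(-1)^{v\cdot x}\Xb(x)$. Taking absolute values gives the first claim. For the second, use the columns $\frac12(-1)^{f_i}$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}{[Theorem \ref{thm_two}]}
Since $\Pb$ is uniform, $\Cb$ can be simulated from the multiset of rows of $\Yb$. By fixing the best random choices, we may assume that the list is a function of this multiset.

Fix $\eta>0$. Call a value of $\Xb$ \textit{typical} if its probability is at most $e^{-(\Ent(\nu)-\eta)N}$, and $\sum_x\Xb(x)\Sigma^{-1}\Xb(x)^T\leqslant2(1+\eta)N$. By the law of large numbers, $\Xb$ is typical w.h.p. Put $g(y)=y\Sigma^{-1}y^T/(2N)$. For typical $\Xb$, Parseval's identity gives $\sum_ug(\Yb(u))\leqslant(1+\eta)N$. Moreover, all rows of $\Yb$ lie in the same coset $Q$ of $2\Z^2$.

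Let $s=\frac\pi2\sqrt{\det\Sigma}$ and $\zeta=1/(1+s)$. Comparison with the Gaussian integral gives $\sum_{y\in Q}e^{-g(y)}=(s+o(1))N$. Give each multiset in $Q$ the weight $\prod_y\zeta e^{-g(y)}$, with the product taken over its elements. The total weight of all multisets is
$$ \prod_{y\in Q}\big(1-\zeta e^{-g(y)}\big)^{-1}\leqslant\exp\Big(\frac{\zeta}{1-\zeta}\sum_{y\in Q}e^{-g(y)}\Big)=e^{(1+o(1))N}. $$
A multiset arising from a typical $\Xb$ has weight at least $\zeta^Ne^{-(1+\eta)N}$. There are four cosets, so the number of such multisets is at most $4(1+s)^Ne^{(2+\eta+o(1))N}$. The probability that $\Xb$ is typical and on the list is therefore at most
$$ 4\exp\Big(N\big[\ln(1+s)+2-\Ent(\nu)+c+2\eta+o(1)\big]\Big). $$
By \eqref{eq_two}, this tends to zero when $c$ and $\eta$ are small enough. The last assertion holds because there are only $e^{o(N)}$ affine bijections.
\end{proof}

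\section{Proofs of Section \ref{sec_alg}}

\begin{proof}{[Proposition \ref{prop_subexp}]}
For each $\Wb'\in G_j^d$, enumerate the orderings of the rows of $\Cb$ that reduce to $\Wb'$ modulo $2^j$. Apply $\Hb^{-1}$ to each, and stop when all rows of the result lie in $\Acal$. The true ordering is among those enumerated, so a decryption is found, and Theorem \ref{thm_three} applies to it. By \eqref{eq_match}, the running time is at most $|G_j|^d\cdot|\Col_j(\Yb)|!\cdot N^{O(1)}$.

For $j=\lceil0.35n\rceil$, this is $\exp(O(nN^{0.96}))$ w.h.p., as in Range 3. For $d\geqslant5$, take $j=\lceil(2n+\sqrt n)/d\rceil$. Then w.h.p.\ there are no collisions by Lemma \ref{lem_col}(a), and $\log|G_j|\leqslant N^{h_2(2/d)+o(1)}$ by Lemma \ref{lem_lattice}(a).
\end{proof}

\begin{proof}{[Theorem \ref{thm_poly}]}
Restrict attention to the $d=\lceil\epsilon n\rceil\leqslant n$ spread columns. Put $j=\lceil3/\epsilon\rceil+1\geqslant4$, so that $2^{-d(j-1)}\leqslant N^{-3}$. For $k\geqslant j$, let $M=2^k$ and $b=j\binom{k}{\leqslant j-1}$. Let $C_0,c_0$ be the constants of Lemma \ref{lem_far} for a column of uniform bits. As $b$ is polynomial in $k$, we can fix $k$ such that
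\begin{equation}
\label{eq_k}
  C_0^{-1}\exp\big(c_04^{-j}M\big)\geqslant2^{(b+1)/\epsilon}.
\end{equation}
Since $2^k\Z^M\subseteq\Lambda_k$, consistency depends only on $\Yb\bmod2^k$. By Proposition \ref{prop_unif}, we may take this to be uniform on $G_k^d$. An affine map $\alpha:\F_2^k\to V$ pulls characters back to signed characters, so the columns of $\Yb\circ\alpha$ lie in $\Lambda_k$. In particular, affine injections are consistent. For the converse, we show that three events hold w.h.p.

\textit{(i) There are no collisions modulo $2^j$.} By Lemma \ref{lem_lattice}(d), the rows at affinely independent points are independent and uniform, given their parities. Each then takes any prescribed value modulo $2^j$ with probability at most $N^{-3}$. Any two distinct points are affinely independent, and there are fewer than $N^2$ pairs.

\textit{(ii) No consistent $\phi$ has $b+1$ affinely independent points in its image.} There are $O(N^{b+1})$ choices for these points and their preimages. There are at most $|G_j(k)|^d\leqslant2^{bd}\leqslant N^b$ choices for $\Yb\circ\phi\bmod2^j$. Together, these choices prescribe $b+1$ rows modulo $2^j$, an event of probability at most $N^{-3(b+1)}$. The union bound is $o(1)$.

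\textit{(iii) Among the remaining injections, none with $\delta(\phi)\geqslant2^{-j}$ is consistent.} Their images lie in the affine span of $b$ points, so there are $O(N^b)$ of them. Fix one. For the columns $y$ of $\Yb$, the classes of $y\circ\phi$ are independent and uniform in the group $(\Lambda_k+\Lambda\circ\phi)/\Lambda_k$. Applying $\Hb_k^{-1}$ identifies this group with $(\Z^M+\sum_x\Z q_x)/\Z^M$, whose order is $[\Z^M:K_\phi]$ by lattice duality. The probabilities of the cosets of $K_\phi$ sum to one, so by Lemma \ref{lem_far} and \eqref{eq_k} this index is at least $2^{(b+1)/\epsilon}$. Thus $\phi$ is consistent with probability at most $2^{-(b+1)d/\epsilon}\leqslant N^{-b-1}$, and the union bound is again $o(1)$.

Suppose that (i)--(iii) hold, and let $\phi$ be consistent. Then $\delta(\phi)<2^{-j}<1/6$. By \eqref{eq_BLR}, $\phi$ differs from an affine map $\alpha$ in fewer than $2^{k-j+1}$ points. The columns of $\Yb\circ\phi-\Yb\circ\alpha$ lie in $\Lambda_k$ and are supported on these points, so they are divisible by $2^j$ by Lemma \ref{lem_lattice}(c). By (i), $\phi=\alpha$.

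Finally, any three distinct points $o,u,v$ are the images of $0,e_1,e_2$ under some affine injection, and every such injection maps $e_1+e_2$ to $u+v+o$. In terms of the true labels, Algorithm \ref{alg_flats} therefore computes $u\oplus v=u+v+o$. Its labelling differs from the true one by an affine bijection. There are at most $N^M$ injections to test, which gives the stated running time.
\end{proof}

% - - - - - - - - - - - - - - -
\end{document}
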